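# Which Feasible Regions Admit Exact LMI Relaxations of Quadratic Programs?

Claude

*Autonomous unpublished manuscript*

## Abstract

An LMI relaxation of a quadratic minimization problem replaces $xx^T$ by a matrix $X$ subject to linear matrix inequalities (LMIs), with no further variables. We determine all full-dimensional feasible regions for which some such relaxation, of any size, gives the true optimal value for every quadratic objective. They are precisely the regions obtained by adding non-intersecting quadratic constraints to a convex core from one of four explicit families. Thus this operation, which was known to preserve exactness, is the only source of nonconvex examples. In particular, for irreducible quadratic constraints, either the Shor relaxation is exact for every objective or no LMI relaxation is. The list includes planar regions bounded by curves of every degree, for which we give exact relaxations explicitly.

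## 1 Introduction

Consider minimizing a quadratic function over a closed set $F\subseteq\mathbb R^{n-1}$. The usual convex relaxations put $x=(u,1)$, replace $xx^T$ by $X$, and impose LMIs on $X$. Examples are the Shor relaxation and its strengthenings by RLT, SOC-RLT and Kronecker product constraints [1, 9]. We call such a relaxation *universally exact* if it has the correct optimal value for every objective. One is known to exist for the following classes.

- **(a)** One quadratic inequality [25], or several satisfying a non-intersecting quadratic constraint (NIQC) condition [3, 4].
- **(b)** Triangles, quadrilaterals and tetrahedra [2, 13].
- **(c)** A ball with linear cuts that do not meet in it [11, 25].
- **(d)** Any of these with further non-intersecting quadratic constraints [18, 19, 26].

Kojima, Kim and Arima [19] gave (d) a general form, valid over any closed convex subcone of the positive semidefinite cone. This raises two questions. Which regions can serve as the starting point of their extension? And can better constraints make the NIQC condition unnecessary? Increasingly strong constraints have been proposed for intersecting quadrics [1, 10, 15].

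The available converse results fix the relaxation in advance. Argue, Kılınç-Karzan and Wang [3] characterize when the Shor cone of two inequalities is rank-one generated. Hildebrand [17] and Blekherman, Sinn and Velasco [5] treat systems of equations. Here both the relaxation and the region are arbitrary.

Our contributions are the following.

- We classify, in every dimension, the sets that are the closure of their interior and admit a universally exact LMI relaxation (Theorem 3.1).
- We show that the NIQC conditions of [19] are necessary. For irreducible quadratic constraints, no LMI can compensate for their failure (Corollary 3.2).
- We construct exact relaxations for cubic ovals, for planar spectrahedra containing a rank-one matrix, and for certain truncations of the latter (Theorems 4.2 and 4.5).

### Outline of the paper

Section 2 fixes notation and collects tools. Section 3 states the main theorem and relates it to earlier work. Section 4 proves sufficiency and gives examples. Section 5 proves the necessity of the NIQC condition, and Section 6 that of the list of cores. Section 7 concludes.

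## 2 Preliminaries

We identify $f\in\mathbb S^n$ with the form $f(x)=\langle f,xx^T\rangle$ and use the following notation.

- $\mathbb J_+(\mathcal B)=\{X\succeq0:\langle B,X\rangle\ge0\ (B\in\mathcal B)\}$ and $\mathbb J_0(B)=\{X\succeq0:\langle B,X\rangle=0\}$.
- For a closed cone $S\subseteq \mathbb R^n$, $K(S)=\mathrm{co}\{xx^T:x\in S\}$. This cone is closed. Its dual $P(S)$ consists of the forms nonnegative on $S$.
- For a symmetric matrix $M(x)$ of quadratic forms, $M[X]$ is the linear map with $M[xx^T]=M(x)$.
- $\pm C=C\cup(-C)$.

"General" means outside a nowhere dense semialgebraic set. Lines, conics, arcs and vertices are understood projectively. By the S-lemma [25], $K(\{B\ge0\})=\mathbb J_+(\{B\})$ and $K(\{B=0\})=\mathbb J_0(B)$.

### 2.1 Regions and LMI relaxations

A *region* is a set $S\subseteq\mathbb R^n$ that is closed under multiplication by all real scalars and is the closure of its nonempty interior. If $F\neq\emptyset$ is the closure of its interior, the closure $S$ of $\{\lambda(u,1):\lambda\in\mathbb R,\ u\in F\}$ is a region.

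Let $\mathcal L$ be a linear map into symmetric matrices. The relaxation
$$\inf\{\langle Q,X\rangle:\mathcal L(X)\succeq0,\ X_{nn}=1\}$$
is universally exact if and only if its feasible set is the closed convex hull of the matrices $(u,1)(u,1)^T$, $u\in F$. By homogenization, such an $\mathcal L$ exists if and only if $K(S)$ is *spectrahedral*, that is, of the form $\{X:\mathcal L(X)\succeq0\}$.

### 2.2 Properties of spectrahedral cones

For the rest of Section 2, let $S$ be a region with $K(S)=\{X:\mathcal L(X)\succeq0\}$. By [23], we may assume $\mathcal L\succ0$ on the interior of $K(S)$. Moreover, every face is exposed, and $\ker\mathcal L$ is constant on the relative interior of a face and strictly larger on its relative boundary.

**Lemma 2.1.**

1. Let $W$ be a subspace and $f_0$ a form on $W$ that is nonnegative on $S\cap W$. Then there is $f\in P(S)$ whose zeros in $S$ are exactly the zeros of $f_0$ in $S\cap W$.
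2. If a nonzero $f\in P(S)$ vanishes at $x_1,\dots,x_k\in S$, the matrices $\mathcal L(x_ix_i^T)$ have a common nonzero kernel vector.
3. If $x_1,\dots,x_k\in\mathbb C^n$ and $\det\mathcal L(\sum c_ix_ix_i^T)=0$ for all $c\in\mathbb C^k$, then some nonzero $f\in P(S)$ vanishes at every $x_i$.

*Proof.* For 1, expose the face $\{X\in K(S):\mathrm{range}\,X\subseteq W,\ \langle f_0,X\rangle=0\}$. For 2, note that $\sum x_ix_i^T$ lies on the boundary of $K(S)$. For 3, a complex symmetric matrix with positive definite imaginary part is nonsingular. Hence the real span of the real and imaginary parts of the $x_ix_i^T$ misses the interior of $K(S)$, and a separating functional gives $f$. ∎

### 2.3 Boundary forms and gaps

The set $S=\{x:\mathcal L(xx^T)\succeq0\}$ is semialgebraic. Outside a set of dimension at most $n-2$, each $p\in\partial S$ is therefore *regular*: near $p$ we have $S=\{g\ge0\}$, where $g$ is an irreducible homogeneous polynomial and $\nabla g(p)\ne0$. We call $g$ the *boundary form* at $p$ and put $t_p(x)=\nabla g(p)^Tx$. Boundary forms are irreducible over $\mathbb C$. We compare them up to a scalar, and there are finitely many.

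A *gap* is a pair $(p,q)$ of regular points with $t_p(q)<0$ and $t_q(p)<0$ whose open segment misses $S$. Nearby pairs of regular points are again gaps. By Sard's theorem, almost every line through a given point meets $\partial S$ elsewhere only transversally, at regular points. This has two consequences:

- every $u\notin S$ is a positive combination of the ends of a gap;
- almost every line through a regular point $p$ contains a gap $(p,q)$.

Let $W$ be a general subspace of dimension at least 3 meeting $\mathrm{int}\,S$. Then $S\cap W$ is a region, by Hardt's triviality theorem [6], and $K(S\cap W)$ is spectrahedral. Distinct boundary forms remain irreducible and distinct on $W$, by Bertini's theorem.

### 2.4 Classical results

A *pencil* is a linear map $A:\mathbb R^3\to\mathbb S^e$, $e\ge2$, that takes a positive definite value and has irreducible determinant. The cone $D_A=\{x:A(x)\succeq0\}$ is pointed and strictly convex. The multiplicity of a real point $x$ on the curve $\det A=0$ is the corank of $A(x)$. Lines meeting $\mathrm{int}\,D_A$ cut the curve only in real points, with these multiplicities. A point of corank $e-1$ is the only possible singular point, by Bézout's theorem.

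A form $g$ is *hyperbolic* at $x$ if $g(x)\ne0$ and every real line through $x$ meets $g=0$ only in real points. We use four known results.

- **(R1)** An irreducible ternary form of degree at least 2 that is hyperbolic somewhere is a multiple of $\det A$ for a pencil $A$ [16]. It is hyperbolic exactly where $A$ is definite [20].
- **(R2)** An irreducible complex surface spanning $\mathbb P^5$ whose tangent planes at two general points meet is a cone or the Veronese surface (Severi; see [24]).
- **(R3)** A nonsingular real plane cubic with two real components is real projectively equivalent to $x_1^3+x_2^3+x_3^3=\lambda x_1x_2x_3$ with $\lambda>3$ [8].
- **(R4)** A cubic surface with at most isolated singularities that is not a cone contains finitely many lines [14, Chapter 9].

## 3 Main Theorem

**Theorem 3.1.** Let $S\subseteq\mathbb R^n$ be a region. Then $K(S)$ is spectrahedral if and only if
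$$S=\{x\in\pm C:\ B(x)\ge0\ (B\in\mathcal B)\}\tag{1}$$
for a closed convex cone $C$ and a finite set $\mathcal B$ of indefinite forms satisfying (N) and (K) below. In that case $K(S)=K(C)\cap\mathbb J_+(\mathcal B)$.

**(N)** $\partial C\subseteq S$, and $\{B=0\}\subseteq S$ for every $B\in\mathcal B$.

**(K)** In suitable linear coordinates $C=C_0\times\mathbb R^{n-k}$, where $C_0\subseteq\mathbb R^k$ is one of the following.

- **(K1)** A polyhedral cone with $0\le k\le3$, or $\mathbb R^4_+$.
- **(K2)** $L\cap\{a_1,\dots,a_m\ge0\}$, where $L=\{x:x_1\ge\|(x_2,\dots,x_j)\|\}$ with $3\le j\le k$, the $a_i$ are linear, and no two of the hyperplanes $a_i=0$ meet in $\mathrm{int}\,L$.
- **(K3)** The cubic oval $D_{A_\alpha}$, where $\alpha>1$ and
$$A_\alpha(x)=\begin{pmatrix}\alpha x_1&x_3&x_2\\x_3&\alpha x_2&x_1\\x_2&x_1&\alpha x_3\end{pmatrix}.$$
- **(K4)** $D_A\cap\{a_1,\dots,a_m\ge0\}$, for a pencil $A$ of any size $e$ and linear $a_i$, subject to two conditions. First, $C_0$ contains a point $v$ with $\mathrm{rank}\,A(v)=1$. Second, if a vertex of $C_0$ lies in $\mathrm{int}\,D_A$, its two neighboring vertices $w_1,w_2$ satisfy $\mathrm{rank}\,A(w_1)+\mathrm{rank}\,A(w_2)=e$.

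We allow $m=0$ and $\mathcal B=\emptyset$. The proof occupies Sections 4–6.

**Corollary 3.2.** Let $\mathcal A\subseteq\mathbb S^n$ be a finite set of matrices of rank at least 3. Suppose that $F=\{u:A(u,1)\ge0\ (A\in\mathcal A)\}$ is the closure of its nonempty interior, and let $S$ be its region. The following are equivalent.

1. Some LMI relaxation is universally exact.
2. The Shor relaxation is universally exact.
3. Some $\mathcal B\subseteq\mathcal A$ defines $S$ and satisfies $\mathbb J_0(B)\subseteq\mathbb J_+(\mathcal B)$ for all $B\in\mathcal B$.

*Proof.* Assume 1. Every boundary form belongs to $\mathcal A$, so it is an irreducible quadric. In Theorem 3.1, $\pm C$ is therefore $\mathbb R^n$ or $\pm L$, and $\pm L$ can be absorbed into $\mathcal B$. Each $B\in\mathcal B$ is then a boundary form. Inspecting a general zero of $B$ shows that it is a positive multiple of a member of $\mathcal A$. This gives 3.

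Under 3, Lemma 4.1 gives $K(S)=\mathbb J_+(\mathcal B)\supseteq\mathbb J_+(\mathcal A)\supseteq K(S)$, whence 2. Clearly 2 implies 1. ∎

Proposition 6.1, applied to the cone over a convex body, gives a converse of the S-lemma.

**Corollary 3.3.** In dimension at least 3, a smooth or strictly convex body has a universally exact LMI relaxation if and only if it is an ellipsoid.

### 3.1 Some existing results related to Theorem 3.1

The condition on $\mathcal B$ in (N) is equivalent to $\mathbb J_0(B)\subseteq K(C)\cap\mathbb J_+(\mathcal B)$. These are conditions (C2) and (C3) of [19] with $\mathbb G=K(C)$ and ambient cone $\mathbb S^n_+$. Their sufficiency is due to [18, 19, 26].

The case $\mathbb R^4_+$ is Diananda's theorem [13], and (K2) is essentially the theorem of Burer and Yang [11]. General polygons were treated with auxiliary variables in [2]. The cones (K3), and the nonpolyhedral cones in (K4) outside (K2), appear to be new cases of exactness.

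Auxiliary variables lead to a different question. Two intersecting balls then have an exact formulation [9], although Corollary 3.2 excludes one in $X$ alone. The orthant $\mathbb R^5_+$ has none in either sense [7].

Several ingredients of the proof have a history. Exposed faces and real-rootedness are standard obstructions to LMI descriptions [16, 22, 23]. The link between tritangent conics and symmetric determinantal representations goes back to Hesse [14]. Spectrahedral convex hulls of elliptic curves appear in [21].

## 4 Exact LMI relaxations

### 4.1 Non-intersecting constraints and known cores

**Lemma 4.1.** If $S$ is given by (1) and $\{B=0\}\subseteq S$ for all $B\in\mathcal B$, then $K(S)=K(C)\cap\mathbb J_+(\mathcal B)$.

*Proof.* Let $f\in P(S)$. The set $\{f<0\}$ is connected in projective space and misses each $\{B=0\}$. So it either lies in some $\{B<0\}$, or lies in every $\{B>0\}$ and hence misses $\pm C$. Accordingly, $f$ is nonnegative on $\mathbb J_+(\{B\})$ or on $K(C)$. Duality gives $\supseteq$, and $\subseteq$ is clear. ∎

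Next, $K(C_0\times\mathbb R^{n-k})=\{X\succeq0:X_{11}\in K(C_0)\}$, where $X_{11}$ is the leading $k\times k$ block. To see this, write $X_{11}=VV^T$ with columns in $C_0$, and $X_{21}=RX_{11}$. The columns of $\binom V{RV}$ and a factorization of the Schur complement decompose $X$. It therefore suffices to treat $C_0$.

The cases $k\le2$ follow from the S-lemma, and $\mathbb R^4_+$ from [13]. For (K2), put $g=x_1^2-x_2^2-\dots-x_j^2$. Then
$$K(C_0)=\{X\succeq0:\ \langle g,X\rangle\ge0,\ Xa_i\in L,\ a_i^TXa_l\ge0\ \text{ for all } i,l\}.\tag{2}$$
This is proved in [11] when $j=k$ and no two hyperplanes meet in $L\setminus\{0\}$. In general, replace $g$ by $g-\epsilon(x_2^2+\dots+x_k^2)$ to reach that situation. Any interior point of the right side of (2) satisfies the perturbed constraints for small $\epsilon>0$, and so lies in $K(C_0)$.

### 4.2 Cubic ovals and pencils with a rank-one matrix

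Let $\Lambda^2A$ be the matrix of $2\times2$ minors of $A$. It is a compression of $A\otimes A$.

**Theorem 4.2.** If $A=A_\alpha$, or $A$ is a pencil with $\mathrm{rank}\,A(v)=1$ for some $v$, then
$$K(D_A)=\{X\succeq0:(\Lambda^2A)[X]\succeq0\}.$$

*Proof.* For $e=2$ this is the S-lemma, so let $e\ge3$. The inclusion $\subseteq$ is clear. Let $X$ span an extreme ray of the right side.

We first show that $X$ is singular. Suppose $X\succ0$. If $A(v)$ has rank one, then $\Lambda^2A(v)=0$, so $X\pm\epsilon vv^T$ is feasible, contradicting extremality. If $A=A_\alpha$, the constraint is equivalent to $\mathcal M(X):=(\mathrm{adj}\,A)[X]\succeq0$. For $\{i,j,l\}=\{1,2,3\}$,
$$\mathcal M(X)_{ii}=\alpha^2X_{jl}-X_{ii},\qquad\mathcal M(X)_{jl}=X_{jl}-\alpha X_{ii}.$$
Hence $\mathcal M^2=(1-\alpha^3)\,\mathrm{id}$. Extremality forces $\mathcal M(X)=ww^T$, so $X=-\mathrm{adj}\,A(w)/(\alpha^3-1)$. This gives $\det X\le0$, a contradiction.

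If $X=xx^T$, then $\Lambda^2A(x)\succeq0$ makes $A(x)$ semidefinite, so $X\in K(D_A)$.

Now let $X=x_1x_1^T+x_2x_2^T$ have two-dimensional range $W$, and put $A_i=A(x_i)$. For all $z,z'$,
$$\sum_{i=1}^2\big[(z^TA_iz)(z'^TA_iz')-(z^TA_iz')^2\big]\ge0.$$
A nonzero $z$ with $z^TA_1z=z^TA_2z=0$ would thus satisfy $A_1z=A_2z=0$. Then $\det A$ would vanish on $W$, contradicting irreducibility. Two forms in at least three variables with no common nonzero zero have a definite combination [12]. So $A|_W$ is congruent to a diagonal matrix of linear forms $\ell_i$, and $D_A\cap W=\{\ell_1,\ell_2\ge0\}$ after renumbering. The constraint includes $\langle\ell_1\ell_2,X\rangle\ge0$, and the S-lemma gives $X\in K(D_A\cap W)$. ∎

### 4.3 Planar cores with linear cuts

**Lemma 4.3.** Let $A$ be a pencil, and let $w_1,w_2,w_3\in D_A$ be independent with $\mathrm{rank}\,A(w_1)+\mathrm{rank}\,A(w_2)=e$. Write $x=\sum s_iw_i$, $U=A(w_3)$ and $G=s_1A(w_1)+s_2A(w_2)$. Then
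$$M(x)=s_1s_2\,UG^{-1}A(x)$$
is a symmetric matrix of quadratic forms vanishing at $w_1,w_2,w_3$, with these properties.

1. $M\succeq0$ on $D_A\cap\{s_1,s_2\ge0\}$. If $\mathrm{rank}\,A(w_1)=1$ and $U$ is singular, then $M\succeq0$ on $D_A\cap\{s_1\ge0\}$.
2. For $p\in\partial D_A$ with $s_1s_2\ne0$, some nonzero form $z^TMz$ vanishes at $p$.

*Proof.* Strict convexity gives $A(w_1+w_2)\succ0$. After a congruence, $A(w_1)$ and $A(w_2)$ are complementary orthogonal projections $\Pi_1,\Pi_2$, and
$$M=s_1s_2U+s_3U(s_2\Pi_1+s_1\Pi_2)U.$$

For 1, take $x\in\mathrm{int}\,D_A$ with $s_1>0$ and $s_2\ne0$. Another congruence gives $A(x)=I$ and $U=\mathrm{diag}(\lambda_i)$. Then $G=\mathrm{diag}(1-s_3\lambda_i)$ and $M=s_1s_2\,\mathrm{diag}(\lambda_i/(1-s_3\lambda_i))$. If $s_2>0$, then $G\succ0$ and $M\succeq0$. If $s_2<0$ and the extra hypotheses hold, $G$ has exactly one positive entry, and it occurs where $\lambda_i=0$. Again $M\succeq0$.

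For 2, take $0\ne z\in\ker A(p)$. Then $z^TUz>0$, because $A(p+w_3)\succ0$. So $z^TMz$ has a nonzero $s_1s_2$ term. ∎

Now let $C=D_A\cap\{a_i\ge0\}$ contain a point $v$ with $\mathrm{rank}\,A(v)=1$. Its *vertices* are $v$ and the ends of its straight edges. A *chain* is the closure of a component of $\partial C\cap\mathrm{int}\,D_A$.

For a non-vertex point $p\in\partial C\cap\partial D_A$, use the affine chart in which the tangent at $p$ is at infinity. Choose coordinates $(\xi,y)$ with $p$ the upward direction and $v$ the origin. Then $D_A$ and $C$ are the epigraphs of convex functions $\rho\le\phi$ on $\mathbb R$, which agree at $0$ and for large $|\xi|$.

**Lemma 4.4.** Let $f\in P(C)\setminus P(D_A)$ vanish at $p$. After scaling $f$ and possibly reflecting $\xi$, we have $f=y-\psi(\xi)$ with $\deg\psi\le2$, and:

1. $(\rho-\psi)/\xi$ is convex on $(0,\infty)$ and takes a negative value;
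2. $\rho-\psi\ge c\,\xi(\xi-c')$ on $\mathbb R$, for some $c,c'>0$.

The zeros of $f$ in $C$ other than $p$ and $v$ lie on one chain. For $e=2$, all zeros other than $p$ do.

*Proof.* Tangency at $p$ gives $f=c_0y-\psi(\xi)$ with $c_0\ge0$. If $c_0=0$, then $f\in P(D_A)$, so we may take $c_0=1$. Write $\psi=\psi(0)+\xi\lambda(\xi)$, where $\psi(0)\le0$. After reflection, $\psi(\xi_1)>\rho(\xi_1)$ for some $\xi_1>0$.

Let $q\in\partial D_A$ have abscissa $\xi_0>0$. Consider the determinant of $A(x)$ compressed to the span of kernel vectors of $A(p)$ and $A(q)$. It is a nonzero element of $P(D_A)$ vanishing at $p,q,v$, hence a positive multiple of $y-\xi\tau(\xi)$ with $\tau$ affine. Thus $\xi\tau(\xi)\le\rho(\xi)$ on $\mathbb R$, with equality at $\xi_0$. It follows that $\sigma=\rho/\xi$ is convex on $(0,\infty)$ and that $\tau$ is its tangent at $\xi_0$. Since $(\rho-\psi)/\xi=\sigma-\lambda-\psi(0)/\xi$, statement 1 follows.

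The function $\sigma-\lambda$ is negative at $\xi_1$ and has nonnegative lower limit at $+\infty$. Choose $\xi_0$ where it is negative with positive derivative. Then $\rho-\psi\ge\xi(\tau-\lambda)$ gives 2.

At a zero of $f$ in $C$ we have $\psi=\phi\ge\rho$. By 1 and 2, its abscissa is $0$ or lies in the closure of the interval $\{\psi>\rho\}$. On that interval $\phi>\rho$, so it lies under one chain. If $e=2$, then $\rho-\psi$ is a quadratic polynomial and has no further zero. ∎

For a cone of type (K4), we call the following triples *admissible*:

- $(w_1,w_2,u)$, where $u$ is a vertex in $\mathrm{int}\,D_A$ with neighbors $w_1,w_2$;
- if $e\ge3$, also $(v,w,w')$, where $ww'$ is an edge with both ends in $\partial D_A\setminus\{v\}$.

**Theorem 4.5.** Let $C\subseteq\mathbb R^3$ be of type (K4), or pointed polyhedral with nonempty interior. Put $\hat A=A\oplus\mathrm{diag}(a_i)$, omitting $A$ in the polyhedral case. Then $K(C)$ is defined by:

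1. $X\succeq0$ and $(\hat A\otimes\hat A)[X]\succeq0$;
2. $\langle f,X\rangle\ge0$ for the finitely many $f\in P(C)$, up to scale, that vanish at five vertices;
3. $M[X]\succeq0$ for each admissible triple.

*Proof.* These constraints define a cone $K'\supseteq K(C)$. It suffices to show that a dense part of the five-dimensional set $\partial K(C)$ lies in $\partial K'$. Singular matrices do. So let $X=\sum x_ix_i^T\succ0$ with $x_i\in C$, and let $0\ne f\in P(C)$ vanish at all $x_i$. The form $f$ is indefinite.

Suppose $f$ has exactly one negative eigenvalue. Separate a convex component of $\{f<0\}$ from $C$ and from $-C$. This gives $a,b\in C^*$ with $f\ge0$ on $\{ab\ge0\}$. The S-lemma and $X\succ0$ make $f$ a positive multiple of $ab$. Each element of $C^*$ has the form $\langle Z,\hat A(\cdot)\rangle$ with $Z\succeq0$. So $ab$ is nonnegative on $K'$, and $X\in\partial K'$.

Otherwise $\{f\ge0\}$ is a strictly convex double cone, and no $x_i$ lies inside an edge. If all $x_i$ are vertices, then either constraint 2 is tight or $X$ lies in a set of dimension at most 4.

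Suppose some $x_i=p$ is not a vertex. If $f\in P(D_A)$, Theorem 4.2 gives $X\in\partial K'$. If not, Lemma 4.4 shows that the other $x_i$ are at most two vertices or form an admissible triple. The first case confines $X$ to a set of dimension at most 4. In the second, Lemma 4.3 gives $X\in\partial K'$. ∎

This proves the sufficiency in Theorem 3.1.

**Example 4.6.** The quarter disc $\{u\ge0,\ \|u\|\le1\}$ is of type (K4). Its exact relaxation consists of constraint 1 and the linearization of
$$\begin{pmatrix}u_2(1+u_1-u_2)&\sqrt2\,u_1u_2\\\sqrt2\,u_1u_2&u_1(1-u_1+u_2)\end{pmatrix}\succeq0.$$
By Proposition 6.1, a quarter of a ball in $\mathbb R^3$ has no universally exact LMI relaxation.

**Example 4.7.** For distinct $c_1,\dots,c_r$, the set $\{u:\ u_1+c_i>0\text{ for all }i,\ u_2\ge\sum_i(u_1+c_i)^{-1}\}$ is defined by an arrow matrix in which $u_2$ has a rank-one coefficient. Its boundary has degree $r+1$. By Theorem 4.2, the Kronecker constraint together with $X\succeq0$ is universally exact.

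## 5 Necessity of the NIQC condition

In Sections 5 and 6, $S$ is a region and $K(S)$ is spectrahedral. For $n\le2$, the complement of $S$ is a finite union of open double sectors with boundaries in $S$, so Theorem 3.1 holds with $C=\mathbb R^n$. We assume $n\ge3$.

### 5.1 Gaps in the plane

**Lemma 5.1.** Let $n=3$, and let $(p_0,q_0)$ be a gap with boundary forms $g_1,g_2$. One of the following holds.

- **(i)** $g_1$ or $g_2$ is linear, and $t_{p_0}t_{q_0}\le0$ on $S$.
- **(ii)** $g_1=g_2$ is quadratic and does not change sign on $S$.
- **(iii)** $g_1=g_2=\det A$ for a pencil of size $e\ge3$, $S\subseteq\pm D_A$, and $\mathrm{rank}\,A(v)=1$ for some $v\in S$.
- **(iv)** $g_1=g_2=\det A$ is a nonsingular cubic and $S\subseteq\pm D_A$. For gaps $(p,q)$ arbitrarily near $(p_0,q_0)$, a nonzero element of $P(D_A)$ vanishes at three independent points $p,q,r\in S$.

*Proof.* Let $(p,q)$ range over a product $\gamma_1\times\gamma_2$ of small boundary arcs. All conditions below are semialgebraic. We may therefore repeatedly shrink the arcs so that each condition holds everywhere or nowhere, and so that all chosen functions are analytic. We take nonlinear arcs to have nonzero curvature.

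*Step 1: an extremal form.* Let $\ell$ be the line through $p,q$. The forms that vanish to second order along the arcs at $p$ and $q$ are spanned by $t_pt_q$ and $\ell^2$. On this line, $-t_pt_q$ is nonnegative on $S$. By Lemma 2.1(1),
$$f_{p,q}=-t_pt_q+\beta\ell^2\in P(S)$$
for some $\beta$. Take the least such $\beta$.

If an arc is straight, then $\beta\ge0$. If also $\beta=0$ for pairs tending to $(p_0,q_0)$, then (i) holds. So we assume $\beta>0$ whenever an arc is straight.

Suppose $f_{p,q}$ always vanishes to order greater than 2 along $\gamma_1$ at $p$. Then the order is at least 4, $\gamma_1$ is curved, and $\beta\ne0$. After normalizing the gradient at $p$, we have $f_{p,q}-f_{p,q'}=s\,t_p^2$. Evaluation at $q$ and $q'$ gives $s=0$. Thus the irreducible form $f_{p,q}$ vanishes on $\gamma_2$ and is a multiple of $g_2$. It is then independent of $p$ up to scale, so it vanishes on $\gamma_1$, and (ii) holds. By symmetry, we now assume that both orders are exactly 2.

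*Step 2: a third zero.* Near $p$ and $q$ we have $f_{p,q}\ge\epsilon\ell^2$ on $S$. By minimality of $\beta$, there is a zero $r\in S$ with $\ell(r)\ne0$.

We claim that $\beta\ne0$. Otherwise both arcs are curved, $t_pt_q\le0$ on $S$ for all pairs, and, say, $t_p(r)=0$. Then $t_{p'}(r)$ changes sign as $p'$ passes $p$. This forces $t_{q'}(r)=0$ for all nearby $q'$, which is impossible for a curved arc.

So $f_{p,q}$ is nondegenerate and $r\in\partial S$. Since the orders of contact are exactly 2,
$$\text{no nonzero complex quadratic form vanishes on }\gamma_1\cup\gamma_2\cup\{r\}.\tag{3}$$
The projective point $r(p,q)$ is either constant or defines a submersion onto a regular arc $\gamma_3$.

*Step 3: $r=v$ is constant.* Let $Y_i$ be the complex curve $g_i=0$. By Lemma 2.1(2), $\det\mathcal L$ vanishes on the span of $vv^T,pp^T,qq^T$. This polynomial identity extends to $Y_1\times Y_2$. By Lemma 2.1(3),
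$$\text{for all }p\in Y_1,\ q\in Y_2,\text{ a nonzero element of }P(S)\text{ vanishes at }v,p,q.\tag{4}$$
Neither curve is a line through $v$, since $t_p(v)t_q(v)=\beta\ell(v)^2\ne0$. A general nonreal line $J$ through $v$ therefore meets each $Y_i\setminus\{v\}$, and does so transversally.

Suppose $J\setminus\{v\}$ contains distinct points $p^*\in Y_1$ and $q^*\in Y_2$. Choose real affine coordinates $z$ with $v=0$ and $J\cup\bar J=\{z^Tz=0\}$. Take $z_0\in\mathrm{int}\,S$ close to $v$. The small circle $z^Tz=z_0^Tz$ passes through $v$ and $z_0$, and meets $Y_1,Y_2$ at points $p,q$ near $p^*,q^*$. The real form in (4) shares the five points $v,p,\bar p,q,\bar q$ with the circle, so it defines that circle. It then changes sign at $z_0$, a contradiction.

Hence $Y_1=Y_2=Y$, and $v$ has multiplicity $e-1$, where $e=\deg Y$. We have $e\ne1$ because $t_p(q)\ne0$, and $e\ne2$ by (3).

Take a general real line meeting $\mathrm{int}\,S$. Suppose it meets $Y$ at a nonreal point $p$, and choose an intersection point $q\ne p,\bar p$. The form in (4) then vanishes on this line and on another line through $v$. So it changes sign in $\mathrm{int}\,S$, which is impossible. Thus $g_1$ is hyperbolic at every point of $\mathrm{int}\,S\setminus Y$, and (R1) gives (iii).

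*Step 4: $r$ moves.* Write $T=\{p,q,r\}$ and $f_T=f_{p,q}$. Let $I_T$ be the three-dimensional space of forms vanishing on $T$. The form $f_T$ is tangent to all three arcs, so its derivatives with respect to $p,q$ lie in $I_T$. Differentiating the tangency conditions, whose orders at $p,q$ are exactly 2, shows that $(p,q)\mapsto[f_T]$ is an immersion. The Zariski closure of its image is an irreducible surface $V\subset\mathbb P^5$ with tangent planes $\mathbb P(I_T)$. We check the hypotheses of (R2).

- *Tangent planes meet.* By Lemma 2.1(2), choose $z_T\ne0$ continuously with $\mathcal L(xx^T)z_T=0$ for $x\in T$. The form $z_T^T\mathcal L(xx^T)z_{T'}$ lies in $I_T\cap I_{T'}$. It is nonzero for $T'=T$, hence for $T'$ near $T$.
- *$V$ is not a cone.* A vertex would belong to every $I_T$, contradicting (3).
- *$V$ spans $\mathbb P^5$.* Otherwise one real $X\ne0$ is a combination of $pp^T,qq^T,rr^T$ for all $T$. If $X$ has rank 3, then $p^TX^{-1}q=0$ on $\gamma_1\times\gamma_2$, which is impossible because each arc spans at least two dimensions. If it has rank 2, two arcs lie on one line, which would touch the nonsingular conic $f_T$ twice. If it has rank 1, a point of $T$ is constant.

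So $V$ is a Veronese surface. It is real and has real points, so it is isomorphic to $\mathbb P^2$ over $\mathbb R$. Thus $f_T$ is proportional to $w_T^TN(x)w_T$, where $N$ is a real symmetric $3\times3$ matrix of quadratic forms and $X\mapsto N[X]$ is bijective.

Comparing tangent spaces gives $I_T=\{w^TNw_T:w\in\mathbb R^3\}$, so $N(x)w_T=0$ for $x\in T$. Each point of the arcs belongs to a one-parameter family of triples. Therefore $N$ has rank one on all three arcs.

The polynomial $\det\mathcal L$ vanishes on $\mathrm{span}\{xx^T:x\in T\}=\{X:N[X]w_T=0\}$. Since the $[w_T]$ fill an open set, it vanishes on the complex hypersurface $\det N[X]=0$. Every real symmetric matrix that is not definite is the imaginary part of a singular symmetric matrix. Hence $N[E]$ is definite for all $E\in\mathrm{int}\,K(S)$, and we may assume $N\succeq0$ on $S$.

Let $g$ be the product of the distinct boundary forms of the three arcs. It divides $\mathrm{adj}\,N$, and $\deg g\ge3$ by (3). We have $\mathrm{adj}\,N\ne0$, since otherwise the irreducible form $f_T$ would divide every element of $I_T$. Nor is $\mathrm{adj}\,N$ a scalar polynomial times a constant matrix $N_0\neq0$: then $N(x)N_0$ would always be scalar, although the values of $N$ span $\mathbb S^3$.

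It follows that $\deg g=3$ and $\mathrm{adj}\,N=gA$, where $A$ is linear with generic rank at least 2. Taking adjugates gives $g^2\,\mathrm{adj}\,A=(\det N)N$. The entries of $N$ have no common factor. Hence, for some $\kappa>0$,
$$\det N=\kappa g^2,\qquad\mathrm{adj}\,A=\kappa N,\qquad\det A=\kappa^2g.$$
On $S\setminus\{g=0\}$ we have $N\succ0$, so $A$ is definite there. Thus $S\subseteq\pm\{A\succeq0\}$.

Finally, $N(x)\ne0$ for $x\ne0$, so $A(x)$ has corank at most 1 and the cubic has no real singular point. The connected boundary of $\{A\succeq0\}$ contains the three arcs and lies on a single component. So $g$ is irreducible. A singular point of an irreducible cubic is unique, hence real, so $g$ is nonsingular. The forms $w_T^TNw_T$ complete (iv). ∎

### 5.2 The structure of the region

**Proposition 5.2.** The region $S$ has a representation (1) satisfying (N).

*Proof.* Given a gap $(p,q)$ and $x\in\mathrm{int}\,S$, apply Lemma 5.1 to general three-dimensional subspaces near $\mathrm{span}(p,q,x)$. We obtain the following.

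- If both boundary forms of a gap are nonlinear, they coincide.
- If both are quadratic, the common form is nonnegative on $S$.
- In all other cases,
$$t_pt_q\le0\quad\text{on }S.\tag{5}$$

In (iii) and (iv), inequality (5) holds because $t_p$ and $t_q$ each have constant sign on $D_A$, and their product is negative at $p-\epsilon q\in S$. For the same reason, (5) also holds when the common quadratic form has just one positive eigenvalue.

Let $\mathcal B$ consist of the indefinite $B\in P(S)$ with $\{B=0\}\subseteq S$, up to scale. It is finite, because $B$ is determined by $\{B<0\}$, which is a union of components of $\mathbb R^n\setminus S$. Let $u\notin S$ lie between the ends of a gap $(p,q)$.

*Case 1: the form at one end, say $p$, is a quadric $B$ with at least two positive eigenvalues.* Then $\{t_p=0\}$ meets $\mathrm{int}\,S$, so (5) fails for every gap from $p$. Hence $B\in P(S)$, and all these gaps end on $\{B=0\}$. The lines they span through the origin are dense in that quadric. Thus $B\in\mathcal B$, and $B(u)<0$.

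*Case 2: neither end is of this kind.* Then (5) holds for all gaps from $p$ or $q$. Put
$$C_u=\{x:\ t_p(x)\le0,\ \ t_{q'}(x)\ge0\text{ for every gap }(p,q')\}.$$
By (5), $S\subseteq\pm C_u$, while $u\notin\pm C_u$.

In the chart $t_p=-1$, with $-p$ pointing upward, $C_u$ is the epigraph of a convex function. On almost every vertical line its lowest point is the end of a gap, and so belongs to $S$. The function is therefore finite and continuous, and $\partial C_u\setminus\{t_p=0\}\subseteq S$. Also $-p$ is a limit of points of $S\cap\{t_p<0\}$. Hence $C_u$ is the closed convex hull of $S\cap\{t_p<0\}$.

By (5), the same construction from $q$ yields $-C_u$. So $\partial C_u\setminus\{t_p=t_q=0\}\subseteq S$, and taking closures gives $\partial C_u\subseteq S$.

If every $C_u$ is a wedge $\{a,b\ge0\}$, the products $ab$ belong to $\mathcal B$, and (1) holds with $C=\mathbb R^n$.

Otherwise let $C$ be a cone $C_u$ that is not a wedge. We claim that $\pm C\subseteq\pm C_{u'}$ for every $u'$ in Case 2. A point of $C\setminus\pm C_{u'}$ would lie in an open quadrant $\{a>0>b\}$ with $a,b\in C_{u'}^*$. This quadrant misses $S\supseteq\partial C$, so it lies in $C$. Then $C$ contains a subspace of codimension 2 and is a wedge, a contradiction. Thus every $u'\notin S$ is excluded by $\pm C$ or by a member of $\mathcal B$. ∎

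## 6 Necessity of the list of cores

Restrict $S$ to a general complement of the lineality space of $C$. Theorem 3.1 then follows from the next result.

**Proposition 6.1.** If $C$ is a pointed closed convex cone with $\partial C\subseteq S\subseteq\pm C$, then $C$ is of one of the types (K1)–(K4).

The cone $C$ is the intersection of the half-spaces $\{t_p\ge0\}$ at its regular boundary points. If all their forms are linear, it is polyhedral. Otherwise, general points $p,q\in\partial C$ with nonlinear forms give a gap $(p,-q)$. So exactly one nonlinear form $g$ occurs on $\partial C$.

If $g$ is quadratic, convexity gives it one positive eigenvalue, and $S\subseteq\{g\ge0\}=\pm L$. If $n=3$, Lemma 5.1 gives $S\subseteq\pm D_A$. In these cases $C$ is $L$ or $D_A$ intersected with finitely many half-spaces.

### 6.1 Nonpolyhedral cones with $n=3$

*Nonsingular cubics.* The curve is hyperbolic, so it has two real components. We have
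$$\det A_\alpha=(\alpha^3+2)x_1x_2x_3-\alpha(x_1^3+x_2^3+x_3^3).$$
By (R3), we may assume $D_A=D_{A_\alpha}$. We show that there are no cuts.

By Theorem 4.2, $P(D_A)$ is generated by squares and the forms $w^T(\mathrm{adj}\,A_\alpha)w$. The three points in Lemma 5.1(iv) are therefore the points of the cubic where $\ker A_\alpha\perp w$, for some $w$. These divisors are linearly equivalent. So $p+q+r=\eta$ is constant in the group law of the cubic.

Consequently, if the closed set $\partial C\cap\partial D_A$ contains an arc $I$, it contains $\eta-I-I$. This is the whole oval or an arc of twice the invariant length. Iterating gives $C=D_A$, which is (K3).

*The remaining cases.* Now $C$ contains a point $v$ with $\mathrm{rank}\,A(v)=1$; for $e=2$, take any point of $C\cap\partial D_A$. Let $u\in\mathrm{int}\,D_A$ be a vertex. Choose a non-vertex point $p$ of nonzero curvature and use the chart of Lemma 4.4. Then $\phi(\xi)/\xi^2$ has a finite positive limit as $|\xi|\to\infty$.

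Among the quadratic polynomials $\psi\le\phi$ touching $\phi$ at $u$, take one with the largest leading coefficient. This coefficient is positive, because $u$ is a corner. Lemma 4.4 applies to $y-\psi$. Together with the strict convexity of $\psi$, it shows three things:

- all contacts between $\psi$ and $\phi$ are vertices;
- $\phi-\psi$ grows at least linearly on both sides of each contact;
- $\phi-\psi$ grows quadratically at infinity.

If there were at most two contacts, we could add a small positive multiple of a monic quadratic vanishing at them. So there are three, one of them $u$.

The same triple $w_1,w_2,w_3$ occurs for infinitely many $p$. By Lemma 2.1(2, 3), for every complex point $p$ of $Y=\{g=0\}$, a nonzero element of $P(S)$ vanishes at $w_1,w_2,w_3,p$.

We claim that any side of this triangle that meets $\mathrm{int}\,C$, say $w_1w_2$, satisfies $\mathrm{rank}\,A(w_1)+\mathrm{rank}\,A(w_2)=e$. Otherwise its line $\ell$ meets $Y$ at a further real point $z$. This point lies outside $C$, so it is nonsingular. Let $\ell'$ be the line through $z$ and $w_3$, and let $h$ be the product of the other two sides.

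On $Y$, the form $\ell\ell'$ has a multiple zero at $z$, while $h(z)\ne0$. For small $\epsilon$ of a suitable sign, the nonsingular conic $\ell\ell'+\epsilon h$ thus meets $Y$ at a nonreal point $p$. It is the only conic through $w_1,w_2,w_3,p,\bar p$, so it does not change sign on $S$. But $\ell\ell'$ changes sign along $\partial C\subseteq S$ at $w_1$, and so does any small perturbation. This proves the claim.

Since $\mathrm{rank}\,A(u)=e$, both sides at $u$ are edges of $C$. The third side meets $\mathrm{int}\,C$, because $C$ is not a triangle. This is (K4).

### 6.2 Boundary forms of degree at least 3 with $n\ge4$

We show that this case does not occur.

*The general plane section of $g=0$ is singular, or has degree greater than 3.* Then Lemma 5.1(iii) applies to general planes containing a gap with both ends on $g=0$. Each such section has exactly one singular point, and that point lies in $S$. By Bertini's theorem, the singular locus has exactly one component of codimension 2, of degree one. It is a real subspace $\Lambda$ of dimension $n-2\ge2$.

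Taking planes near $\mathrm{span}(p,q,x)$, for a general such gap and $x\in\Lambda$, gives $\Lambda\subseteq S\subseteq\pm C$. This is impossible, because $C$ is pointed and $\Lambda\setminus\{0\}$ is connected.

*The general plane section is a nonsingular cubic.* By Section 6.1, $C$ has no flat facets. Restrict to a general four-dimensional subspace meeting $\mathrm{int}\,S$. The resulting cubic surface has at most isolated singularities. It is not a cone, because $C$ is pointed. By (R4), a general point of $\partial C$ lies on no line of the surface and has nonzero Gaussian curvature. In suitable affine coordinates near this point, both $S$ and $C$ are given by
$$y\ge|\xi|^2+H(\xi)+O(|\xi|^4),\qquad\xi\in\mathbb R^2,$$
with $H$ a cubic form. We have $H(1,i)\ne0$, since otherwise a complex tangent line would have contact of order 4 and lie in the surface. So $H(\cos\theta,\sin\theta)$ has a nonzero third harmonic.

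On the plane $W_\epsilon=\{y=\epsilon^2\}$, put $\zeta=\xi/\epsilon$. For small $\epsilon\ne0$, the section of $S$ is a convex disc. Its boundary $|\zeta|^2+\epsilon H(\zeta)+O(\epsilon^2)=1$ depends analytically on $\epsilon$, also at $\epsilon=0$. Consider
$$f=\epsilon^{-1}(1-|\zeta|^2)+b_0+b_1\zeta_1+b_2\zeta_2.$$
Its restriction to the boundary is analytic in $(\theta,\epsilon,b)$. At $\epsilon=0$, a suitable $b$ makes this restriction $\kappa(1-\cos3(\theta-\theta_0))$ with $\kappa>0$. Its three minima are nondegenerate and not collinear. The implicit function theorem gives $b(\epsilon)$ for which $f\ge0$ on the boundary, with three zeros $p_i(\epsilon)\in\mathbb R^4$ analytic in $\epsilon$. Put $X(\epsilon)=\sum p_ip_i^T$.

For $\epsilon>0$, $f$ is concave and hence nonnegative on the disc. So $X(\epsilon)$ lies on the relative boundary of $K(S\cap W_\epsilon)$.

For $\epsilon<0$, $f$ is negative at $\zeta=0$ and positive somewhere on the boundary. Any nonnegative form vanishing at the three points is tangent there, hence a multiple of $f$, hence zero. So $X(\epsilon)$ lies in the relative interior.

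Since $W_\epsilon=W_{-\epsilon}$, we obtain $\mathrm{rank}\,\mathcal L(X(\epsilon))<\mathrm{rank}\,\mathcal L(X(-\epsilon))$ for all small $\epsilon>0$. But an analytic matrix has constant rank on a punctured neighborhood of $0$. This is a contradiction.

### 6.3 A quadratic boundary form with $n\ge4$

Suppose two facet hyperplanes of $C$ meet in $\mathrm{int}\,L$. We can choose them so that $g$ has rank at least 3 on one of them, say $a=0$. This is automatic unless $g$ has rank 3 and both hyperplanes contain $\ker g$. In that case, pointedness supplies a facet hyperplane $a=0$ not containing $\ker g$, and it meets either of the two in $\mathrm{int}\,L$.

The facet $a=0$ then has a ridge $a=b=0$ meeting $\mathrm{int}\,L$. Take a general plane through a point $u$ of this ridge and a curved boundary point $p$. By Section 6.1, the neighbors of $u$ in the section are points $w_1\in\{a=g=0\}$ and $w_2\in\{b=g=0\}$. Write $t_i=\nabla g(w_i)^Tx$. Keep $w_1,w_2$ fixed, and let $p$ vary in an open piece of the quadric. Put $W=\mathrm{span}(w_1,w_2,p)$, and let $u$ be the point where $W$ meets the ridge.

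By Lemmas 4.3 and 2.1(1), some $f\in P(S)$ with $f|_W\ne0$ vanishes at $w_1,w_2,u,p$. Its differentials at $w_1,w_2,u$ lie respectively in
$$\mathrm{span}(a,t_1),\qquad\mathrm{span}(b,t_2),\qquad\mathrm{span}(a,b).$$
The same is true of $ab$, $at_2$ and $bt_1$. Their restrictions to $W$ are a basis of the forms vanishing at $w_1,w_2,u$. Let $h$ be the combination of them that equals $f$ on $W$.

Each displayed pair is independent on $W$. So $f-h$ has zero differential at the three points, hence on all of $W$. Therefore $h$ vanishes at $p$ and is tangent to the quadric there. Dividing by $ab$, we see that $t_1/a$ and $t_2/b$ have dependent differentials on an open piece of the quadric.

A general level set of $t_1/a$ is a piece of an irreducible quadric, and so spans the hyperplane $t_1=\lambda a$. Since $t_2/b$ is locally constant on it, $t_1-\lambda a\in\mathrm{span}(t_2,b)$. Evaluating at $w_2$ gives $t_1(w_2)=\lambda a(w_2)$ for infinitely many $\lambda$, although $a(w_2)\ne0$. This contradiction proves (K2).

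### 6.4 Polyhedral cones with $n\ge4$

First let $n=4$, and view $C$ as a three-dimensional polytope. Suppose a plane section $W$ has four distinct consecutive vertices $u_1,\dots,u_4$, at which $W$ crosses edges $R_1,\dots,R_4$ transversally in their relative interiors. We claim that $R_1$ and $R_4$ are coplanar.

Let $a_i\ge0$ be the facet containing $u_iu_{i+1}$. Let $\ell$ be the linear form vanishing on $R_1$ and at $u_4$, with $\ell(u_2)>0$. For small $\epsilon>0$, the form $a_1a_3+\epsilon a_2\ell$ is nonnegative on the section and vanishes only at the $u_i$. Lemma 2.1(1) gives $f\in P(S)$ with $f=\alpha a_1a_3+\beta a_2\ell$ on $W$ and $\beta\ne0$.

For $i\le3$, the differential of $f-\alpha a_1a_3-\beta a_2\ell$ at $u_i$ annihilates both $W$ and $R_i$, so it is zero. It is then also zero at $u_4$. This forces $\ell=0$ on $R_4$ and proves the claim.

Now let $F_1,F_3$ be distinct facets adjacent to a facet $F_2$, and let $z$ be a vertex of $F_1$ outside $F_2$. Suppose $z\notin F_3$. Take general points $u_2\in F_1\cap F_2$ and $u_3\in F_2\cap F_3$. The plane through $z,u_2,u_3$ leaves $F_3$ through the interior of an edge $R_4$ that is not in the plane of $F_1$. Tilting it about $u_2u_3$ places $u_1$ on either edge of $F_1$ at $z$. By the claim, $R_4$ is coplanar with both edges. Its line therefore passes through $z$, contradicting $z\notin F_3$.

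So $z$ lies on every facet adjacent to $F_2$, and the polytope is a pyramid over $F_2$. This holds for every facet, including a triangular one. The polytope is thus a tetrahedron.

If $n\ge5$, then $C$ has at least five facets. Take general points of one ridge and of three other facets. A general four-dimensional subspace near their span cuts $C$ in a pointed cone with at least five facets, which we have just excluded. This completes the proofs of Proposition 6.1 and Theorem 3.1. ∎

## 7 Conclusions

Among full-dimensional regions, those with a universally exact LMI relaxation are the cores (K1)–(K4) with non-intersecting quadratic constraints added. The extension studied in [19] therefore produces every example from a short list of convex ones. In affine dimension at least 3, the only cores are tetrahedra, second-order cones with non-intersecting cuts, and projective cylinders over lower-dimensional cores.

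The classification does not cover lower-dimensional feasible sets, restricted classes of objectives, or auxiliary variables. For every full-dimensional region outside the list, it shows that a semidefinite formulation exact for all objectives must use auxiliary variables.

## References

1. K. M. Anstreicher, Kronecker product constraints with an application to the two-trust-region subproblem, *SIAM J. Optim.* 27 (2017).
2. K. M. Anstreicher and S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Math. Program.* 124 (2010).
3. C. J. Argue, F. Kılınç-Karzan and A. L. Wang, Necessary and sufficient conditions for rank-one generated cones, *Math. Oper. Res.* 48 (2023).
4. N. Arima, S. Kim and M. Kojima, Further development in convex conic reformulation of geometric nonconvex conic optimization problems, *SIAM J. Optim.* 34 (2024).
5. G. Blekherman, R. Sinn and M. Velasco, Do sums of squares dream of free resolutions?, *SIAM J. Appl. Algebra Geom.* 1 (2017).
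6. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
7. M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.
8. A. Bonifant and J. Milnor, On real and complex cubic curves, *Enseign. Math.* 63 (2017).
9. S. Burer, A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints, arXiv:2303.01624.
10. S. Burer and K. M. Anstreicher, Applications of the Lorentz positive cone in nonconvex quadratic optimization, arXiv:2609.32017.
11. S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, *Math. Program.* 149 (2015).
12. E. Calabi, Linear systems of real quadratic forms, *Proc. Amer. Math. Soc.* 15 (1964).
13. P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, *Proc. Cambridge Philos. Soc.* 58 (1962).
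14. I. V. Dolgachev, *Classical Algebraic Geometry: A Modern View*, Cambridge University Press, 2012.
15. A. Eltved and S. Burer, Strengthened SDP relaxation for an extended trust region subproblem with an application to optimal power flow, arXiv:2009.12704.
16. J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.* 60 (2007).
17. R. Hildebrand, Spectrahedral cones generated by rank 1 matrices, *J. Global Optim.* 64 (2016).
18. A. Joyce and B. Yang, Convex hull results on quadratic programs with non-intersecting constraints, *Math. Program.* 205 (2024).
19. M. Kojima, S. Kim and N. Arima, Extending exact convex relaxations of quadratically constrained quadratic programs, arXiv:2504.03204.
20. M. Kummer, On the connectivity of the hyperbolicity region of irreducible polynomials, *Adv. Geom.* 19 (2019).
21. M. Kummer and R. Sinn, Hyperbolic secant varieties of M-curves, *J. Reine Angew. Math.* 787 (2022).
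22. T. Netzer, D. Plaumann and M. Schweighofer, Exposed faces of semidefinitely representable sets, *SIAM J. Optim.* 20 (2010).
23. M. Ramana and A. J. Goldman, Some geometric results in semidefinite programming, *J. Global Optim.* 7 (1995).
24. F. Russo, *On the Geometry of Some Special Projective Varieties*, Springer, 2016.
25. J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28 (2003).
26. B. Yang, K. M. Anstreicher and S. Burer, Quadratic programs with hollows, *Math. Program.* 170 (2018).
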